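# Lipschitz and semismooth implicit functions for degenerate Fredholm equations that lose no solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an equation $F(x,y)=0$ in Banach spaces near a solution of finite multiplicity $\mu\ge2$ at which $F_y$ is a Fredholm operator of index zero. Suppose that $F$ is $C^\mu$ and that at least $\mu-1$ solutions, counted with multiplicity, persist for a dense set of nearby parameters $x$. We prove that exactly $\mu$ solutions persist for all nearby $x$, that their unordered tuple is Lipschitz continuous, and that every continuous implicit function through these solutions is semismooth. The order of semismoothness is $\alpha\in(0,1]$ if $F$ is $C^{k,\beta}$ with $k+\beta=\mu(1+\alpha)$. The Lipschitz statement extends Bronshtein's theorem from polynomials in one unknown to operator equations with kernels of any finite dimension, without loss of derivatives. Examples show that $\mu-2$ solutions do not suffice, that $C^{\mu-1,1}$ does not suffice for semismoothness, and that the order $\alpha$ is optimal for the parameter space $\ell^2$.

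**Key words.** Semismoothness, degenerate implicit functions, multiplicity, Bronshtein's theorem, Kergin interpolation

**AMS subject classifications.** 47J07, 49J52, 58C15, 26C10

## 1 Introduction

We consider implicit functions of $F(x,y)=0$ near a solution at which the partial derivative $F_y$ is not invertible. Both the parameter $x$ and the unknown $y$ may belong to infinite-dimensional spaces.

Semismoothness [Mif77, QS93, CNQ00, Ulb11] is the property behind the superlinear convergence of Newton's method for nonsmooth equations. Implicit function theorems that yield it were proved in [Sun01, Gow04] for finite-dimensional spaces and by Kruse [Kru18] for normed spaces. Kruse treats existence and semismoothness separately and thereby covers implicit functions that are not unique. His criterion [Kru18, Corollary 1] still needs uniformly bounded inverses of the derivatives with respect to $y$, and two of his examples show what can happen without them. The continuous implicit functions of $x^2-y^2=0$ are semismooth, although the criterion does not apply. The implicit function of $x-y^3=0$ is not even Lipschitz. We ask what distinguishes these equations, and whether that property can replace invertibility in general.

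The answer is a count. The first equation has a double solution at $x=0$, and both solutions survive when $x$ moves. The second has a triple solution, of which only one survives. In general, let $F_y$ be Fredholm of index zero at a solution of multiplicity $\mu$, and let at least $\mu-1$ solutions survive for a dense set of nearby parameters. We prove the following local statements.

- If $F$ is $C^{\mu-1,1}$ and $D_y^\mu F$ is continuous, then all $\mu$ solutions survive and their unordered tuple is Lipschitz in $x$ (Theorem 2).
- If $F$ is $C^\mu$, then the expression $-F_y^{-1}F_x$ is bounded on the regular part of the solution set. It extends to the whole solution set as a generalized derivative for which every continuous implicit function is semismooth (Theorem 3 and Corollary 1).
- If $F$ is $C^{k,\beta}$ with $k+\beta=\mu(1+\alpha)$ and $0<\alpha\le1$, then the semismoothness has order $\alpha$.

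For $\mu=2$ the counting hypothesis only asks that a solution exist.

The closest earlier results concern monic polynomials in one unknown with only real roots. Extending Glaeser's work on square roots [Gla63], Bronshtein [Bro79] proved that the roots are Lipschitz. We use the quantitative version of Parusiński and Rainer [PR15], which needs $C^{\mu-1,1}$ coefficients in degree $\mu$. For one real parameter, Colombini, Orrù and Pernazza [COP12] obtained $C^1$ roots from $C^\mu$ coefficients and twice differentiable roots from $C^{2\mu}$ coefficients, which implies semismoothness in that case. We refer to [PR23, PR24] for later developments and to [PR16] for the special systems given by invariants of compact groups. Semismoothness is also known for eigenvalues of symmetric matrices [SS02] and for tame Lipschitz maps [BDL09]. Blow-up methods for degenerate systems, such as [BMS83], require the leading homogeneous part to be regular on its nonzero zeros. We make no such assumption.

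For $C^\infty$ systems in finite dimensions, the preparation theorem reduces the Lipschitz statement to Bronshtein's theorem. At finite smoothness that reduction loses derivatives. For instance, the $C^2$ equation $y^2+y|y|^{3/2}=x^2$ satisfies our hypotheses, but its two small solutions have the sum $-|x|^{3/2}+O(x^2)$. They are therefore not the roots of a monic quadratic polynomial with $C^{1,1}$ coefficients.

Instead, we use Kergin interpolation to build a polynomial model at each parameter value. This interpolation was used to count zeros of random fields in [GS24]. The zeros of our model need not be real, but their imaginary parts are a small fraction of the displacement that we want to estimate. A version of Bronshtein's theorem for almost real roots then closes the estimate.

Section 2 develops these tools. Section 3 treats existence and Lipschitz continuity, and Section 4 treats semismoothness and the sharpness of the assumptions. Section 5 concludes.

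Throughout, $X,Y,Z$ are real Banach spaces, and points of $X\times Y$ are written $w=(x,y)$. A map is $C^{k,\beta}$, $0<\beta\le1$, if its $k$th Fréchet derivative is locally $\beta$-Hölder. Clarke's generalized gradient or Jacobian [Cla90] is denoted by $\partial^{\mathrm{Cl}}$. Tuples are unordered and may contain repetitions. The distance of two $n$-tuples is
$$d(A,A'):=\min_\pi\max_i\|a_i-a'_{\pi(i)}\|,$$
where $\pi$ runs through all permutations. For real numbers the minimum is attained by ordering both tuples increasingly. On $\mathbb C^m$ we use the Euclidean norm, and we set $|A|:=\max_i|a_i|$ and $\operatorname{Im}A:=\max_i|\operatorname{Im}a_i|$. Maps act on tuples entrywise. The constant $C$ may change from line to line.

## 2 Degenerate equations and polynomial models

### 2.1 Multiplicity

**Definition 1.** The *multiplicity* of a polynomial map $p:\mathbb C^m\to\mathbb C^m$ at $a$ is $\dim\mathcal O/J$. Here $\mathcal O$ is the ring of formal power series at $a$, and $J$ is the ideal generated by the components of $p$.

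**Lemma 1.** *Whether $p$ has multiplicity at least $\nu$ at $a$ depends only on the derivatives of $p$ at $a$ of order less than $\nu$.*

*Proof.* Let $\mathfrak m$ be the maximal ideal of $\mathcal O$ and $d_j:=\dim\mathcal O/(J+\mathfrak m^j)$. The derivatives in question determine $d_\nu$. If $d_\nu\ge\nu$, the multiplicity is at least $\nu$. Otherwise $d_j=d_{j+1}$ for some $j<\nu$. Nakayama's lemma then gives $\mathfrak m^j\subset J$, so the multiplicity is $d_j<\nu$. □

For a $C^\mu$ map $h$ from an open subset of $\mathbb R^m$ to $\mathbb R^m$, the multiplicity at $a$ is that of its Taylor polynomial of degree $\mu$ at $a$. Only values up to $\mu$ will occur, and by Lemma 1 these are unaffected by terms of higher order. For $m=1$ the multiplicity is the order of vanishing.

**Definition 2.** For a tuple $A$ we write $A\prec h$ iff every point that occurs $\nu$ times in $A$ is a zero of $h$ of multiplicity at least $\nu$.

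**Standing assumption.** *In Sections 3 and 4, $\mu\ge2$ is an integer, $F$ maps a neighborhood of $\bar w=(\bar x,\bar y)\in X\times Y$ to $Z$, and the following conditions hold.*

- **(A1)** *$F$ is $C^{\mu-1,1}$, and $D_y^\mu F$ exists and is continuous.*
- **(A2)** *$F(\bar w)=0$, and $F_y(\bar w)$ is a Fredholm operator of index zero.*
- **(A3)** *The zero $\bar y$ of $F(\bar x,\cdot)$ has multiplicity $\mu$.*
- **(A4)** *For every sufficiently small neighborhood $N_Y$ of $\bar y$, the parameters $x$ for which $F(x,\cdot)$ has at least $\mu-1$ zeros in $N_Y$, counted with multiplicity, are dense in some neighborhood of $\bar x$.*

Every $C^\mu$ map satisfies (A1). The multiplicities in (A3) and (A4) refer to a Lyapunov–Schmidt reduction, which we fix now. Translate $\bar w$ to the origin. Write $Y=\ker F_y(0)\oplus Y_1$ and $Z=Z_0\oplus\operatorname{ran}F_y(0)$, and identify both $\ker F_y(0)$ and $Z_0$ with $\mathbb R^m$. By the classical implicit function theorem, the component of $F=0$ in $\operatorname{ran}F_y(0)$ is locally equivalent to $y=\Phi(x,u)\in u+Y_1$ with $u\in\mathbb R^m$. There remains the equation
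$$f(x,u):=F(x,\Phi(x,u))=0\quad\text{in }\mathbb R^m.$$
The maps $\Phi$ and $f$ inherit (A1) from $F$, as well as any higher smoothness $C^k$ or $C^{k,\beta}$. The multiplicity of a zero $\Phi(x,u)$ of $F(x,\cdot)$ is, by definition, that of $f(x,\cdot)$ at $u$.

### 2.2 Zeros of polynomial systems

In the rest of Section 2, $\mu$ is any positive integer. We begin with two observations on tuples.

First, suppose that an $n$-tuple moves continuously from $A$ to $A'$ and that all its entries stay within distance $\delta$ of the set of entries of $A$. Then
$$d(A,A')\le2n\delta.\tag{1}$$
Indeed, each component of the union of the closed $\delta$-balls around the entries of $A$ has diameter at most $2n\delta$ and keeps its number of entries. In particular, (1) holds for the roots of monic polynomials $P_0,P_1$ of degree $n$ if $|P_1-P_0|<|P_0|$ at all points of distance at least $\delta$ from the roots of $P_0$.

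Second, let $\ell$ denote linear forms on $\mathbb C^m$ with real coefficients and norm one. There is $c=c(m,n)>0$ such that any $v_1,\dots,v_n\in\mathbb C^m$ admit an $\ell$ with
$$|\ell(v_i)|\ge c|v_i|\quad\text{for all }i.\tag{2}$$
This holds because, for small $c$, the forms that violate one of the inequalities fill less than $1/n$ of the unit sphere. Applying (2) to all differences $a_i-a_j'$ yields
$$d(A,A')\le C\max_\ell d(\ell A,\ell A').\tag{3}$$
This device is familiar from Almgren's theory of multivalued functions, cf. [DS11].

Let $\mathcal P$ be the space of polynomial maps $\mathbb C^m\to\mathbb C^m$ of degree at most $2\mu$. Let $\bar p\in\mathcal P$ have real coefficients and multiplicity $\mu$ at the origin. This zero is isolated. Choose an open ball $\Omega\subset\mathbb C^m$ around it, of radius at most one, whose closure contains no other zero. We equip $\mathcal P$ with the supremum norm on $\Omega$ and set
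$$\gamma:=\tfrac14\min_{\partial\Omega}|\bar p|,\qquad\mathcal U:=\{p\in\mathcal P:\|p-\bar p\|\le\gamma\}.$$

We use the following classical facts about finite holomorphic maps, cf. [GH78, Chapter 5] and [AGV85, §5]. If $\|p-\bar p\|<4\gamma$, then $p$ has exactly $\mu$ zeros in $\Omega$, counted with multiplicity. Their tuple $\mathcal Z(p)$ depends continuously on $p$, and the coefficients of
$$\chi_\ell(p;z):=\prod_{b\in\mathcal Z(p)}(z-\ell(b))$$
are holomorphic in $p$. If $p$ has real coefficients, then $\mathcal Z(p)$ is invariant under conjugation, so $\chi_\ell(p;\cdot)$ has real coefficients too.

The constants in Lemmas 2 and 3 depend only on $m$, $\mu$, $\bar p$ and $\Omega$.

**Lemma 2.** *There are $\varepsilon_0,C>0$ with the following property. Let $p,q\in\mathcal U$, $\mathcal Z(p)=(b_1,\dots,b_\mu)$, $\delta\ge0$ and $0<\varepsilon\le\varepsilon_0$. If*
$$|p(u)-q(u)|\le\varepsilon^\mu\prod_{i=1}^\mu(|u-b_i|+\delta)\quad\text{for all }u\in\Omega,$$
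*then $d(\mathcal Z(p),\mathcal Z(q))\le C\varepsilon\delta$.*

*Proof.* Let $u\in\Omega$ be a zero of $p+s(q-p)$ for some $s\in[0,1]$. Then $|p(u)|\le|p(u)-q(u)|\le2\gamma$. Hence the map $p-p(u)$ lies within $3\gamma$ of $\bar p$. It vanishes at $u$, so $\chi_\ell(p-p(u);\ell(u))=0$. By Cauchy's estimates, the coefficients of $\chi_\ell$ are Lipschitz on the ball of radius $3\gamma$ around $\bar p$, uniformly in $\ell$. Thus $|\chi_\ell(p;\ell(u))|\le C|p(u)|$.

Choosing $\ell$ by (2) for the vectors $u-b_i$, we obtain
$$\prod_i|u-b_i|\le(C_1\varepsilon)^\mu\prod_i(|u-b_i|+\delta).$$
If $C_1\varepsilon\le1/2$, this forces $|u-b_i|\le2C_1\varepsilon\delta$ for some $i$. The claim follows from (1). □

### 2.3 Polynomial models

Let $V\subset\mathbb R^m$ be an open ball, $h\in C^{n-1}(V,\mathbb R^m)$, and $A=(a_1,\dots,a_n)$ a tuple in $V$. Define the $j$-linear map
$$h[a_1,\dots,a_{j+1}]:=\int_{\Sigma_j}D^jh\Big(\sum_{i=1}^{j+1}s_ia_i\Big)\,ds,$$
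where $\Sigma_j$ is the simplex of convex weights, with total measure $1/j!$. The *Kergin interpolant* of $h$ is
$$K_Ah(u):=\sum_{j=0}^{n-1}h[a_1,\dots,a_{j+1}](u-a_1,\dots,u-a_j).\tag{4}$$
We read (4) for complex $u$ as well. By [Ker80, Mic80], $K_Ah$ does not depend on the order of the nodes. Moreover, at a node that occurs $\nu$ times, its derivatives of order less than $\nu$ agree with those of $h$.

**Lemma 3 (Polynomial model).** *There are $\varepsilon_1,C>0$ with the following property. Let $I$ be an interval, $t_0\in I$, $V\subset\Omega\cap\mathbb R^m$ an open ball, and $0<\varepsilon\le\varepsilon_1$. Let $T_t\in\mathcal P$ depend polynomially on $t$ and have real coefficients for real $t$. Let $E:I\times V\to\mathbb R^m$ be $C^{\mu-1}$, and $C^\mu$ with respect to $u$. Suppose that*

- *$\|D_u^\mu E\|\le\varepsilon^\mu$;*
- *$\partial_t^{\mu-1-j}D_u^jE$ is Lipschitz in $t$ with constant $\varepsilon^\mu$ for $0\le j<\mu$;*
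- *for each $t\in I$, $S(t)$ is a $\mu$-tuple in $V$ with $S(t)\prec T_t+E(t,\cdot)$.*

*Enumerate $S(t_0)=(a_1,\dots,a_\mu)$. Let $\hat c_j$ be the Taylor polynomial of degree $\mu-1-j$ at $t_0$ of $c_j(t):=E(t,\cdot)[a_1,\dots,a_{j+1}]$, and set*
$$p_t:=T_t+K_{S(t)}E(t,\cdot),\qquad q_t(u):=T_t(u)+\sum_{j=0}^{\mu-1}\hat c_j(t)(u-a_1,\dots,u-a_j).$$
*Then every $t\in I$ with $p_t,q_t\in\mathcal U$ satisfies*
$$d(\mathcal Z(q_t),S(t))\le C\varepsilon\big(|t-t_0|+d(S(t),S(t_0))\big).\tag{5}$$

*Proof.* The interpolation property and Lemma 1 give $S(t)\prec p_t$, hence $\mathcal Z(p_t)=S(t)$. Let $\delta:=|t-t_0|+d(S(t),S(t_0))$, and enumerate $S(t)=(b_1,\dots,b_\mu)$ so that $|a_i-b_i|\le\delta$. For $u\in\Omega$ put $\omega_i:=|u-b_i|+\delta$. Each of the numbers $|t-t_0|$, $|a_i-b_i|$, $|u-a_i|$ and $|u-b_i|$ is at most $\omega_i$.

Taylor's theorem gives $\|c_j(t)-\hat c_j(t)\|\le\varepsilon^\mu|t-t_0|^{\mu-j}$. Therefore
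$$|q_t(u)-T_t(u)-K_{S(t_0)}E(t,\cdot)(u)|\le C\varepsilon^\mu\prod_i\omega_i.$$

Next we replace the nodes $a_i$ by $b_i$, one at a time. At each replacement we put the exchanged node last, so that only the last term of (4) changes. The bound on $D_u^\mu E$ shows that this change is at most $C\varepsilon^\mu|a_i-b_i|\prod_{l\ne i}\omega_l$. Altogether $|q_t(u)-p_t(u)|\le C\varepsilon^\mu\prod_i\omega_i$, and Lemma 2 yields (5). □

*Remark.* No regularity of $t\mapsto S(t)$ is assumed. Nevertheless, the model $q_t$ is a polynomial in $t$ and is thus defined for complex $t$.

### 2.4 Polynomials with almost real roots

**Theorem 1 (Bronshtein, cf. [PR15, Theorem 2.1]).** *Let $H(t,\cdot)$ be a monic polynomial of degree $n$ with only real roots for each $t\in[-1,1]$. Suppose that its coefficients are bounded by $K$ in $C^n[-1,1]$. Then its increasingly ordered roots are Lipschitz on $[-\frac12,\frac12]$, with a constant that depends only on $n$ and $K$.*

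We need a version that tolerates small imaginary parts. We remove them with a classical operation that narrows the strip containing the roots, cf. [dB50].

**Lemma 4.** *Let $Q(t,\cdot)$ be monic of degree $\mu$, with coefficients that are holomorphic for $|t|<2$ and real for real $t$. Denote its tuple of roots by $R(t)$. Let $\Lambda>0$ and $\rho\in[0,1]$, and suppose that*

- *$d(R(t),R(0))\le\Lambda$ for all complex $t$ with $|t|<2$;*
- *$\operatorname{Im}R(t)\le\Lambda(|t|+\rho)$ for all $t\in[-1,1]$.*

*Then $d(R(t),R(0))\le C\Lambda(|t|+\rho)$ for all complex $t$ with $|t|\le1$, where $C$ depends only on $\mu$.*

*Proof.* By scaling the roots we may assume $\Lambda=1$. The case $\rho=0$ follows by a limit, so let $\rho>0$.

Step 1): We reduce to bounded roots. All roots stay in the union of the closed discs of radius $2$ around the real parts of the entries of $R(0)$. Each component of this union is symmetric about the real axis and determines a monic factor of $Q$. By Cauchy's integral formula the coefficients of this factor are holomorphic, and they are real for real $t$. It suffices to treat one factor. After a real translation we may thus assume that $Q$ has degree $n\le\mu$ and that $|R(t)|\le4\mu$ for $|t|<2$.

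Step 2): We prove the claim for real $t$ with $|t|\le\frac12$. For $t\in[-1,1]$ put $\Delta:=2\sqrt{t^2+\rho^2}$ and
$$H(t,z):=\frac{Q(t,z+i\Delta)+Q(t,z-i\Delta)}2=\sum_{j\ge0}\frac{(-\Delta^2)^j}{(2j)!}\,\partial_z^{2j}Q(t,z).$$
This is a real monic polynomial in $z$. Since $\Delta^2$ is a polynomial in $t$, Cauchy's estimates bound the coefficients of $H$ in $C^n[-1,1]$ in terms of $\mu$ alone.

The roots of $Q(t,\cdot+i\Delta)$ lie in the open lower half-plane, and those of $Q(t,\cdot-i\Delta)$ are their conjugates. Hence $|Q(t,z+i\Delta)|>|Q(t,z-i\Delta)|$ for $\operatorname{Im}z>0$. So $H(t,\cdot)$ has only real roots.

If $z$ has distance at least $2n\Delta$ from all entries of $R(t)$, then
$$\Big|\frac{H(t,z)}{Q(t,z)}-1\Big|\le\Big(1+\frac1{2n}\Big)^n-1<1.$$
By (1), the roots of $H(t,\cdot)$ have distance at most $4n^2\Delta$ from $R(t)$. Theorem 1 now gives $d(R(t),R(0))\le C(|t|+\rho)$ on $[-\frac12,\frac12]$.

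Step 3): Let $t$ be complex and $s:=|t|+\rho$. Since the roots are bounded, we may assume $s\le\frac12$. Let $K\ge1$, fix $z$ of distance at least $Ks$ from all entries of $R(0)$, and put $h(\tau):=Q(\tau,z)/Q(0,z)-1$. Factoring $Q$, we obtain from Steps 1) and 2)
$$|h(\tau)|\le CK^{-1}s^{-n}\ \text{ for }|\tau|<2,\qquad|h(\tau)|\le CK^{-1}\ \text{ for }\tau\in[-s,s].$$
By the first bound, $h$ differs on the disc $|\tau|\le s$ by at most $C/K$ from its Taylor polynomial of degree $n-1$. By the second bound, this polynomial is at most $C/K$ in modulus on $[-s,s]$. The same then holds on the disc, by scaling and the equivalence of norms on polynomials of degree less than $n$. Thus $|h(t)|<1$ if $K=K(\mu)$ is large, and (1) gives $d(R(t),R(0))\le2nKs$. □

## 3 Existence and Lipschitz continuity of implicit functions

By an *implicit function* we mean any map $g:D\to N_Y$ with $D\subset N_X$ and $F(x,g(x))=0$ on $D$, where $N_X$ and $N_Y$ are given by the next theorem.

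**Theorem 2.** *Let (A1)–(A4) hold. Then there are open neighborhoods $N_X$ of $\bar x$ and $N_Y$ of $\bar y$ and a constant $L$ with the following properties.*

*(a) For every $x\in N_X$, the map $F(x,\cdot)$ has exactly $\mu$ zeros in $N_Y$, counted with multiplicity.*

*(b) The tuple of these zeros is $L$-Lipschitz in $x$ with respect to $d$.*

*(c) Every continuous implicit function with convex domain is $L$-Lipschitz.*

*(d) If $\dim\ker F_y(\bar w)=1$, then the zeros are enumerated by $\mu$ Lipschitz implicit functions on $N_X$.*

*Proof.* Since $\Phi$ is Lipschitz near the origin, it suffices to prove (a) and (b) for $f$. Let $\bar p$ be the Taylor polynomial of degree $\mu$ of $f(0,\cdot)$ at $0$, and let $e(x,u):=f(x,u)-\bar p(u)$. We fix $\varepsilon>0$ that is small in terms of $m,\mu,\bar p,\Omega$. The constants $C$ below do not depend on $\varepsilon$.

Choose open balls $N\subset X$ and $V\subset\Omega\cap\mathbb R^m$ around the origin such that
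$$\|D_u^je\|\le\varepsilon^\mu\quad\text{on }N\times V\text{ for }0\le j\le\mu,$$
and such that the derivatives of $f$ of orders $0,\dots,\mu-1$ are Lipschitz on $N\times V$ with some constant $K$.

Step 1): There are at most $\mu$ zeros. For $x\in N$ and a tuple $A$ of at most $\mu+1$ points of $V$, set
$$p_{x,A}:=\bar p+K_Ae(x,\cdot).$$
By (4), this map belongs to $\mathcal U$ and depends continuously on $(x,A)$. The interpolation property and Lemma 1 show that
$$A\prec f(x,\cdot)\iff A\text{ is a subtuple of }\mathcal Z(p_{x,A}).\tag{6}$$
Hence $f(x,\cdot)$ has at most $\mu$ zeros in $V$, counted with multiplicity. Moreover, (6) shows that the relation $A\prec f(x,\cdot)$ is preserved under limits with $x\in N$ and entries in $V$.

Step 2): There are at least $\mu$ zeros. Let $V_0\subset V$ be a closed ball of radius $r>0$ around the origin. Consider first $x=0$ and the tuple $A$ that consists of $\mu-1$ copies of $0$. For $b\in V_0$ only the last term of (4) is present in $K_{(A,b)}e(0,\cdot)$, and
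$$|p_{0,(A,b)}(u)-\bar p(u)|\le C\varepsilon^\mu|b||u|^{\mu-1}\le C\varepsilon^\mu(|u|+r)^\mu.$$
Lemma 2 gives $|\mathcal Z(p_{0,(A,b)})|\le C\varepsilon r\le r/2$. By continuity and the compactness of $V_0$, we can shrink $N$ and find a closed ball $V_1\subset V_0$ around the origin such that
$$|\mathcal Z(p_{x,(A,b)})|\le r$$
for all $x\in N$, all $b\in V_0$ and all $(\mu-1)$-tuples $A$ in $V_1$.

After shrinking $N$ again, (A4) provides a $(\mu-1)$-tuple $A\prec f(x,\cdot)$ in $V_1$ for a dense set of $x\in N$. By compactness and Step 1), there is one for every $x\in N$. Fix $x$ and such an $A$. Then $A\prec p_{x,(A,b)}$, so
$$\mathcal Z(p_{x,(A,b)})=(A,\psi(b))$$
with a continuous function $\psi$ on $V_0$. Invariance under conjugation shows that $\psi(b)$ is real. Thus $\psi$ maps $V_0$ to itself, and it has a fixed point $b$ by Brouwer's theorem. By (6) we have $(A,b)\prec f(x,\cdot)$. This proves (a). We denote the tuple of zeros of $f(x,\cdot)$ in $V$ by $S(x)$.

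Step 3): We prove (b). Let $N_X$ be the ball with half the radius of $N$. Choose $\kappa\in(0,1]$ smaller than the radius of $N_X$ and with $K\kappa\le\varepsilon^\mu$. Fix $x_0\in N_X$ and $v\in X$ with $\|v\|=\kappa$, and abbreviate $S_t:=S(x_0+tv)$.

We apply Lemma 3 with $I=[-1,1]$, $t_0=0$, $T_t=\bar p$ and $E(t,u)=e(x_0+tv,u)$. Its hypotheses hold by the choice of $\kappa$. All coefficients of the polynomials $\hat c_j$ have norm at most $\varepsilon^\mu$. Hence $q_t\in\mathcal U$ for all complex $t$ with $|t|<2$, and $p_t\in\mathcal U$ for $t\in I$ by Step 1).

For $\rho\in(0,1]$, the number
$$\Lambda:=\sup_{t\in I}\frac{d(S_t,S_0)}{|t|+\rho}$$
is finite. From (5) we obtain $\mathcal Z(q_0)=S_0$ and
$$d(\mathcal Z(q_t),S_t)\le C\varepsilon(1+\Lambda)(|t|+\rho)\quad\text{for }t\in I.\tag{7}$$
As $S_t$ is real, the right-hand side of (7) also bounds $\operatorname{Im}\ell\mathcal Z(q_t)$. Furthermore, $|\ell\mathcal Z(q_t)|\le1$ for $|t|<2$. So Lemma 4 applies to $\chi_\ell(q_t;\cdot)$ with the constant $2+C\varepsilon(1+\Lambda)$. Together with (7), it gives
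$$d(\ell S_t,\ell S_0)\le C(1+\varepsilon\Lambda)(|t|+\rho)$$
for every $\ell$ and every $t\in I$. By (3) this implies $\Lambda\le C(1+\varepsilon\Lambda)$. Since $\varepsilon$ is small, we conclude that $\Lambda\le2C$, independently of $\rho$.

Letting $\rho\to0$ yields $d(S(x),S(x_0))\le2C\kappa^{-1}\|x-x_0\|$ whenever $\|x-x_0\|\le\kappa$. The convexity of $N_X$ gives (b).

Step 4): Let $g$ be a continuous implicit function. By (b), $g(x')$ lies within $L\|x'-x\|$ of some zero of $F(x,\cdot)$. If $x'$ is close to $x$, this zero must be $g(x)$. So $g$ has pointwise Lipschitz constant at most $L$ everywhere, which gives (c) by restriction to segments. For $m=1$, ordering the entries of $S(x)$ and applying $\Phi(x,\cdot)$ gives (d). □

*Remark.* 1) The conclusions (a) and (b) imply (A4). Under (A1)–(A3), the counting hypothesis is therefore equivalent to the Lipschitz stability of all $\mu$ solutions.

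2) For a monic polynomial of degree $\mu$ in $y\in\mathbb R$, condition (A1) says that the coefficients are $C^{\mu-1,1}$. This is the smoothness required in [PR15].

The next example shows that (d) fails for larger kernels.

**Example 1.** Let $X=Y=Z=\mathbb C\cong\mathbb R^2$ and $F(x,y)=y^2-xy^*$, where $y^*$ is the complex conjugate of $y$. The origin has multiplicity $4$. For $x\ne0$ the solutions are $0$ and the three cube roots of $x|x|^2$, so Theorem 2 applies. These roots are permuted when $x$ circles the origin. Hence $g=0$ is the only continuous implicit function on a disc around $0$.

Since (A4) concerns only a dense set of parameters, it can be checked without analyzing how the solutions collide.

**Example 2.** Let $n\ge3$, and let the $C^\infty$ functions $h_1,\dots,h_n:X\times\mathbb R^2\to\mathbb R$ vanish at $\bar w$ with pairwise linearly independent gradients in $y$. With an additional parameter $\xi\in\mathbb R^n$ near $0$, consider
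$$F((x,\xi),y):=\nabla_y\prod_{i=1}^n(h_i(x,y)+\xi_i).$$
At $(\bar x,0)$ the leading terms of $F$ are two coprime forms of degree $n-1$ in $y-\bar y$, so $\mu=(n-1)^2$.

Near $\bar y$ the curves $h_i+\xi_i=0$ are almost straight, and any two cross exactly once. For a dense set of parameters no three of them meet. They then have $\binom n2$ crossings and enclose $\binom{n-1}2$ cells. Each crossing is a zero of $F$, and each cell contains an extremum of the product. This gives $(n-1)^2$ zeros, so (A4) holds. The tuple of critical points, which includes the analytic centers of the cells, is therefore Lipschitz also at parameters where cells collapse.

## 4 Semismoothness of implicit functions

We use the terminology of [Kru18]. A map $g:D\to Y$ is *generalized semismooth* at $x_0\in D$ with respect to a nonempty-valued map $\partial g:D\rightrightarrows\mathcal L(X,Y)$ iff
$$\sup_{M\in\partial g(x)}\|g(x)-g(x_0)-M(x-x_0)\|=o(\|x-x_0\|)\quad\text{as }D\ni x\to x_0.$$
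It is so *of order $\alpha$* iff the left-hand side is $O(\|x-x_0\|^{1+\alpha})$. For continuous $g$ on an open set, this is semismoothness in the sense of Ulbrich. At a single point, a Lipschitz map is semismooth with respect to some derivative tailored to that point [CNQ00]. It is therefore essential that we construct one derivative that works at all points.

For $\alpha\in(0,1]$ we consider the additional assumption

- **(H$_\alpha$)** *$F$ is $C^{k,\beta}$ with $k+\beta=\mu(1+\alpha)$ and $0<\beta\le1$.*

### 4.1 Estimates along rays

A *modulus* is a nondecreasing function $\eta:(0,\infty)\to(0,\infty)$ with $\eta(0+)=0$ for which $\eta(r)/r$ is nonincreasing. A modulus is continuous and satisfies $\eta(s)\le(s+r)\eta(r)/r$ for all $r,s>0$. Every function that tends to zero at $0$ is bounded near $0$ by a modulus, as one sees by taking a concave majorant.

For $1\le j\le m$, let $\lambda_{j,1}(x)\le\dots\le\lambda_{j,\mu}(x)$ be the $j$th coordinates of the entries of $S(x)$. These functions are Lipschitz on $N_X$.

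**Lemma 5.** *Let (A1)–(A4) hold and let $F$ be $C^\mu$. Let $\lambda$ be one of the functions $\lambda_{j,i}$ and let $x_0\in N_X$. Then $\lambda$ is directionally differentiable at $x_0$, and there is a modulus $\eta$ such that all small $h\ne0$ satisfy*
$$|\lambda(x_0+h)-\lambda(x_0)-\lambda'(x_0;h)|\le\eta(\|h\|)\|h\|,\tag{8}$$
$$\sup_{M\in\partial^{\mathrm{Cl}}\lambda(x_0+h)}|\lambda(x_0+h)-\lambda(x_0)-Mh|\le\eta(\|h\|)\|h\|.\tag{9}$$
*Under (H$_\alpha$) one can take $\eta(r)=Cr^\alpha$.*

*Proof.* Step 1): We localize. Let $u_0$ occur $\nu$ times in $S(x_0)$. For $x$ near $x_0$, the $\nu$ entries of $S(x)$ near $u_0$ form a Lipschitz tuple, which we call the cluster of $u_0$. Steps 1)–3) concern one cluster. The smoothness assumptions remain valid with $\nu$ in place of $\mu$. We may therefore translate $(x_0,u_0)$ to the origin and write $\mu$ for $\nu$, $S$ for the cluster, and $L$ for its Lipschitz constant.

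Let $T$ be the Taylor polynomial of $f$ at the origin of degree $\mu$, or of degree $k$ under (H$_\alpha$). Near the origin we have
$$\|D^j(f-T)(x,u)\|\le\eta(\|(x,u)\|)^\mu\,\|(x,u)\|^{\mu-j},\qquad0\le j\le\mu,\tag{10}$$
for some modulus $\eta$. Under (H$_\alpha$) this holds with $\eta(r)=Cr^\alpha$. We use Section 2 with $\bar p:=T(0,\cdot)$, which has multiplicity $\mu$ at $0$ by Lemma 1.

Fix a unit vector $v\in X$ and a coordinate form $\ell$. From now on, all constants and all thresholds for smallness are independent of $v$. Put
$$S_t:=S(tv),\qquad T_t:=T(tv,\cdot),\qquad E(t,u):=(f-T)(tv,u).$$
Choose a small $\sigma>0$ such that $\|T_t-\bar p\|\le\gamma/2$ for complex $t$ with $|t|<2\sigma$. By (10), for $0<s\le\sigma$ the hypotheses of Lemma 3 hold with
$$I=[-s,s],\qquad V=\{u\in\mathbb R^m:|u|<(L+1)s\},\qquad\varepsilon=C\eta(s),\tag{11}$$
and $p_t\in\mathcal U$ for $t\in I$.

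Step 2): We use the model at $t_0=0$. All nodes are $0$ and all $\hat c_j$ vanish, so $q_t=T_t$. Taking $s=|t|$ in (11), we obtain from (5)
$$d(\mathcal Z(T_t),S_t)\le C\eta(|t|)|t|\quad\text{for real }t\text{ with }0<|t|\le\sigma.\tag{12}$$
In particular, the coefficient of $z^{\mu-j}$ in $\chi_\ell(T_t;z)$ vanishes to order at least $j$ at $t=0$. By the Schwarz lemma, the monic polynomial $t^{-\mu}\chi_\ell(T_t;tz)$ has bounded holomorphic coefficients for $|t|<2\sigma$. Its tuple of roots $R(t)$ is thus bounded, and it equals $\ell\mathcal Z(T_t)/t$ for $t\ne0$. Since this holds for every coordinate, $|\mathcal Z(T_t)|\le C|t|$ also for complex $t$.

By (12), $R(0)$ is real. For $0<r\le\sigma/2$ and $t\in[-\sigma,\sigma]$, (12) also gives
$$\operatorname{Im}R(t)\le C\frac{\eta(r)}r(|t|+r).$$
We apply Lemma 4 in the variable $t/\sigma$, with $\rho=r/\sigma$ and $\Lambda=C\eta(r)/r$. Its first hypothesis holds because $R$ is bounded and $\eta(r)/r\ge\eta(\sigma)/\sigma$. We obtain
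$$d(R(t),R(0))\le C\eta(r)\quad\text{for complex }t\text{ with }|t|\le2r.\tag{13}$$
Together with (12) this gives
$$d\big(\ell S_r/r,\,R(0)\big)\le C\eta(r).\tag{14}$$

Step 3): We now use the model $q_t$ at $t_0=r$, where $r>0$ is small and $s=2r$ in (11). For complex $t$ with $|t|\le2r$, (10) gives $\|\hat c_j(t)\|\le C\eta(r)^\mu r^{\mu-j}$. The nodes have norm at most $Lr$, so
$$|q_t(u)-T_t(u)|\le C\eta(r)^\mu(|u|+r)^\mu.$$
In particular $q_t\in\mathcal U$. Since $|\mathcal Z(T_t)|\le Cr$, Lemma 2 applies with $\delta=Cr$ and yields $d(\mathcal Z(q_t),\mathcal Z(T_t))\le C\eta(r)r$.

Let $\tilde R(t):=\ell\mathcal Z(q_t)/t$, the tuple of roots of $t^{-\mu}\chi_\ell(q_t;tz)$. The last estimate and (13) show that
$$d(\tilde R(t),\tilde R(r))\le C\eta(r)\quad\text{for complex }t\text{ with }|t-r|<r/2.$$
For real $t$ in this disc, (5) and the Lipschitz continuity of $S$ give
$$\operatorname{Im}\tilde R(t)\le d\big(\tilde R(t),\ell S_t/t\big)\le C\eta(r)\frac{|t-r|}r.$$
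We apply Lemma 4 in the variable $4(t-r)/r$, with $\rho=0$ and $\Lambda=C\eta(r)$. Combining its conclusion with the last inequality, we find
$$d\big(\ell S_t/t,\,\ell S_r/r\big)\le C\eta(r)\frac{|t-r|}r\quad\text{for real }t\text{ with }|t-r|\le r/4.\tag{15}$$

Step 4): We return to $\lambda$, and let $\ell$ be its coordinate form. Take a common modulus for all clusters, and put $\varphi(h):=\lambda(x_0+h)-\lambda(x_0)$. For small $h$, the number $\varphi(h)$ is the entry of a fixed rank in the union of the translated tuples $\ell S$ of those clusters for which $\ell(u_0)=\lambda(x_0)$. The estimates (14) and (15) pass to unions and to entries of fixed rank.

Thus (14) shows that $\varphi(rv)/r$ converges as $r\downarrow0$, with error at most $C\eta(r)$ uniformly in $v$. This is (8), after enlarging $\eta$. Likewise, (15) gives
$$|\varphi((1+s)h)-(1+s)\varphi(h)|\le C\eta(\|h\|)\|h\||s|\quad\text{for }|s|\le\tfrac14.$$
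Because $\varphi$ is Lipschitz, its Clarke directional derivatives satisfy
$$\varphi^\circ(h;\pm h)=\limsup_{h'\to h,\ s\downarrow0}\frac{\varphi(h'\pm sh')-\varphi(h')}s\le\pm\varphi(h)+C\eta(\|h\|)\|h\|.$$
Every $M\in\partial^{\mathrm{Cl}}\varphi(h)$ satisfies $\pm Mh\le\varphi^\circ(h;\pm h)$, and (9) follows. □

### 4.2 One derivative for all implicit functions

Let $\Gamma:=\{w\in N_X\times N_Y:F(w)=0\}$.

**Theorem 3.** *Let (A1)–(A4) hold and let $F$ be $C^\mu$. Then there is a bounded map $G:\Gamma\rightrightarrows\mathcal L(X,Y)$ with nonempty images and the following properties.*

*(a) $G(w)=\{-F_y(w)^{-1}F_x(w)\}$ whenever $F_y(w)$ is invertible.*

*(b) For every $w_0=(x_0,y_0)\in\Gamma$,*
$$\sup_{M\in G(w)}\|y-y_0-M(x-x_0)\|=o(\|x-x_0\|)\quad\text{as }\Gamma\ni w=(x,y)\to w_0.$$

*Under (H$_\alpha$), the left-hand side in (b) is $O(\|x-x_0\|^{1+\alpha})$.*

*Proof.* For $w=(x,\Phi(x,u))\in\Gamma$ define
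$$G_j(w):=\operatorname{conv}\bigcup\big\{\partial^{\mathrm{Cl}}\lambda_{j,i}(x):\ \lambda_{j,i}(x)=u_j\big\},\qquad1\le j\le m,$$
$$\hat G(w):=\big\{\Phi_x(x,u)+\Phi_u(x,u)M:\ M=(M_1,\dots,M_m),\ M_j\in G_j(w)\big\}.$$
The sets $G_j(w)\subset X^*$ are nonempty, convex, weak\* compact and uniformly bounded. Hence $\hat G$ is bounded and has nonempty images.

Step 1): We prove (b) for $\hat G$. Write $y_0=\Phi(x_0,u_0)$, and let $w\in\Gamma$ be close to $w_0$. As in Step 4) of the proof of Theorem 2, we have $|u-u_0|\le C\|x-x_0\|$. If $\lambda_{j,i}(x)=u_j$, then $\lambda_{j,i}(x_0)$ is close to $(u_0)_j$. The two are then equal, because $S(x_0)$ is finite. Therefore (9) gives
$$|u-u_0-M(x-x_0)|\le C\eta(\|x-x_0\|)\|x-x_0\|$$
for all $M$ with $M_j\in G_j(w)$. Since $\Phi$ is $C^2$, we also have
$$y-y_0=\Phi_x(x,u)(x-x_0)+\Phi_u(x,u)(u-u_0)+O(\|x-x_0\|^2).$$
Consequently,
$$\sup_{M\in\hat G(w)}\|y-y_0-M(x-x_0)\|\le C\eta(\|x-x_0\|)\|x-x_0\|.\tag{16}$$

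Step 2): Let $g=\Phi(\cdot,u(\cdot))$ be an implicit function that is defined near $x$ and Fréchet differentiable at $x$. We claim that $g'(x)\in\hat G(x,g(x))$.

Fix $j$ and $h\in X$. There are an index $i$ and a sequence $s_n\downarrow0$ with $u_j(x+s_nh)=\lambda_{j,i}(x+s_nh)$. It follows that $\lambda_{j,i}(x)=u_j(x)$ and
$$u_j'(x)h\le\lambda_{j,i}^\circ(x;h)\le\max_{M_j\in G_j(x,g(x))}M_jh.$$
As $h$ is arbitrary, separation gives $u_j'(x)\in G_j(x,g(x))$. The claim follows from the chain rule.

If $F_y(w)$ is invertible, the classical implicit function theorem and the claim show that $-F_y(w)^{-1}F_x(w)\in\hat G(w)$. We let $G(w)$ consist of this operator at such points and put $G(w):=\hat G(w)$ elsewhere. Then (a) holds, and (16) gives the remaining assertions. □

*Remark.* Property (b) implies that $G$ is uniformly consistent at every point of $\Gamma$ in the sense of [Kru18, Definition 4]. In [Kru18, Corollary 1] uniform consistency is derived from a bound on the inverses. Here $\|F_y(w)^{-1}\|$ tends to infinity along every sequence of regular points that converges to $\bar w$.

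In the following corollary, the statements in parentheses hold under (H$_\alpha$).

**Corollary 1.** *Under the assumptions of Theorem 3, let $g:D\to N_Y$ be an implicit function and $\partial g(x):=G(x,g(x))$.*

*(a) $g$ is generalized semismooth (of order $\alpha$) with respect to $\partial g$ at every point at which it is continuous.*

*(b) Let $D$ be open and $g$ continuous. Then $g$ is locally Lipschitz, and at every $x_0\in D$ it is $\partial g$-semismooth (of order $\alpha$) in the sense of Ulbrich. It is also directionally differentiable, and $g(x_0+h)-g(x_0)-g'(x_0;h)$ is $o(\|h\|)$ (respectively $O(\|h\|^{1+\alpha})$).*

*(c) If, in addition, $X$ and $Y$ are finite-dimensional, then (b) also holds with $\partial^{\mathrm{Cl}}g$ in place of $\partial g$. Thus $g$ is semismooth (of order $\alpha$) in the sense of [QS93].*

*Proof.* Part (a) and the first assertions of (b) follow from Theorems 2 and 3.

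For the directional derivative, write $g=\Phi(\cdot,u(\cdot))$ and let $\|v\|=1$. The quotient $(u_j(x_0+tv)-u_j(x_0))/t$ is continuous in $t>0$. By (8), for small $r$ and $0<t\le r$ it lies within $\eta(r)$ of the finite set $\{\lambda_{j,i}'(x_0;v):1\le i\le\mu\}$. It therefore stays in an interval of length at most $2\mu\eta(r)$. Hence it converges as $t\downarrow0$, with error at most $2\mu\eta(t)$ uniformly in $v$. Composition with $\Phi$ completes the proof of (b).

By Step 2) of the preceding proof, the estimate (16) holds for $M=g'(x)$ at all points of differentiability near $x_0$. It passes to limits and convex combinations, which proves (c). □

At a simple turning point the counting hypothesis is automatic once an implicit function is given.

**Corollary 2.** *Instead of the standing assumption, suppose that $F$ is $C^2$ and satisfies (A2). Suppose further that $\ker F_y(\bar w)$ is spanned by a vector $e$ with $F_{yy}(\bar w)(e,e)\notin\operatorname{ran}F_y(\bar w)$. Let $g$ be continuous on a neighborhood of $\bar x$, with $g(\bar x)=\bar y$ and $F(x,g(x))=0$. Then $g$ is Lipschitz near $\bar x$ and semismooth there as in Corollary 1. The order is $1$ if $F$ is $C^{3,1}$.*

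*Proof.* We have $m=1$, and $f_{uu}(0,0)$ is the component of $F_{yy}(\bar w)(e,e)$ in $Z_0$. It is nonzero, so $\mu=2$. The function $g$ provides the one solution required in (A4). □

### 4.3 Sharpness

The following examples exclude every generalized derivative that works on a whole neighborhood. To see this, suppose that $g$ is differentiable and $\partial g$-semismooth at $x\ne0$. Then $Mx\to g'(x)x$ for $M\in\partial g((1+s)x)$ as $s\downarrow0$. If $g(0)=0$, an estimate of the semismoothness remainder at $0$ therefore implies the same estimate for $g(x)-g'(x)x$.

**Example 3 (The number of solutions).** In (A4), the number $\mu-1$ cannot be replaced by $\mu-2$. The Lipschitz conclusion fails for $y^2-x$ if $\mu=2$, and for $y^{\mu-3}(y^3-x)$ if $\mu\ge3$.

Semismoothness can fail even for a Lipschitz implicit function. Let $\mu\ge3$ and
$$F(x,y):=y^{\mu-3}\big(y^3-\theta(x)^3-\theta(x)s(x)^2\big),\qquad\theta(x):=e^{-1/x^2},\quad s(x):=x^2\sin(1/x),$$
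with $\theta(0)=s(0)=0$. Then $F$ is $C^\infty$, the origin has multiplicity $\mu$, and there are $\mu-2$ solutions for $x\ne0$. The implicit function $g=(\theta^3+\theta s^2)^{1/3}$ satisfies $g(x)=o(|x|)$ and
$$g'(x)=\frac23\,\frac{\theta^{1/3}s}{(\theta^2+s^2)^{2/3}}\,s'(x)+o(1)\quad\text{as }x\to0.$$
This is bounded, so $g$ is Lipschitz near $0$. At points $x_n\downarrow0$ with $s(x_n)=\theta(x_n)$ we have $|s'(x_n)|\to1$, and hence $|g'(x_n)|\to2^{1/3}/3$. Thus $g(x)-g'(x)x$ is not $o(|x|)$.

**Example 4 (Smoothness and order).** Let $P(z):=\prod_{i=1}^\mu(z-2i+\mu+1)$. Choose $c_0>0$ such that $P(z)=c$ has $\mu$ simple real roots for $|c|\le c_0$. The largest root $\zeta(c)$ is smooth, and $\zeta'\ne0$. Consider
$$F(x,y):=b(x)^\mu P\big(y/b(x)\big)-b(x)^\mu c(x),$$
where $b(0)=0$, and where $b(x)>0$ and $|c(x)|\le c_0$ for $x\ne0$. The roots of $P$ are symmetric about $0$, so the first term is a polynomial in $y$ and $b^2$, and $F(0,y)=y^\mu$. There are $\mu$ real solutions for every $x$, and $g=b\,\zeta(c)$ is one of them.

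1) Let $X=\mathbb R$, $b(x)=|x|$ and $c(x)=c_0\sin(\log^2|x|)$. Then $F$ is $C^{\mu-1,\beta}$ for all $\beta<1$, but $g'$ is unbounded near $0$. So $C^{\mu-1,1}$ cannot be replaced by $C^{\mu-1,\beta}$ in Theorem 2.

2) Take instead $c(x)=c_0\sin(\log|x|)$. Then (A1)–(A4) hold, but for $x>0$
$$g(x)-g'(x)x=-c_0\,x\,\zeta'(c(x))\cos(\log x),$$
which is not $o(x)$. So (A1) alone is not enough smoothness for Theorem 3.

3) Let $X=\ell^2$ with unit vectors $e_n$, let $\alpha\in(0,1]$, and put $r_n:=4^{-n}$. Choose a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\frac14,\infty)$. With $c_1:=2^{-\mu}c_0$, define $b$ and $c$ by
$$b(x)^2:=\sum_nr_n^{2\alpha}x_n^2,\qquad b(x)^\mu c(x):=c_1\sum_nr_n^{\mu(1+\alpha)}\,\psi\big(\|x/r_n-e_n\|^2\big).$$
The summands of the second series are supported in the disjoint shells $r_n/2\le\|x\|\le3r_n/2$, and their $j$th derivatives are $O(r_n^{\mu(1+\alpha)-j})$. Hence (H$_\alpha$) holds. On the $n$th support we have $b\ge r_n^{1+\alpha}/2$, so $|c|\le c_0$.

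For $t$ near $r_n$ we have $g(te_n)=r_n^\alpha\,t\,\zeta\big(c_1(r_n/t)^\mu\big)$. At $x=r_ne_n$ this gives
$$g(x)-g'(x)x=\mu c_1\zeta'(c_1)\,\|x\|^{1+\alpha}.$$
Thus the order $\alpha$ in Theorem 3 is optimal for every $\mu\ge2$ and every $\alpha\in(0,1]$.

## 5 Conclusion

Near a solution of multiplicity $\mu$ of a $C^\mu$ Fredholm equation of index zero, the persistence of $\mu-1$ solutions can take the place of the invertibility of $F_y$. It yields the remaining solution, Lipschitz stability, and a single generalized derivative for all continuous implicit functions.

Two questions remain open. Our example for the optimality of the order $\alpha$ uses infinitely many parameters, and we do not know the best order for finite-dimensional $X$ when $0<\alpha<1$. Moreover, the sharpness examples have one-dimensional kernels, so fewer than $\mu$ derivatives might suffice for equations with larger kernels.
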